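\documentclass[reqno]{amsart}
\usepackage[a4paper,left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[hyphens]{url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\Db}{\overline{D}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Crystallization in regularized semi-discrete transport]{Crystallization in Entropy-Regularized Semi-Discrete Optimal Transport in Dimensions 2, 8 and 24}
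\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Regularized Lloyd iterations and transport-based blue noise samplers place $N$ points of equal mass so as to minimize the entropy-regularized transport cost from a continuous density. Without regularization, the shape of the optimal patterns is the subject of Gersho's conjecture. We solve the regularized problem for the uniform density in dimensions $d=2,8,24$ whenever $\varepsilon N^{2/d}$ exceeds a dimensional constant, hence for every fixed regularization $\varepsilon$ and all large $N$. Among all periodic point configurations of a given density, the hexagonal, $E_8$ and Leech lattices are the unique minimizers, and the excess cost of any other configuration bounds its proportion of defects linearly. This yields the sharp exponential rate of the quantization error on every flat torus. In dimensions $8$ and $24$ the proof uses the auxiliary functions of the sphere packing theorems. In the plane it uses the statement of the recently announced universal optimality of the hexagonal lattice, which we turn into a stability estimate through a kissing-number inequality for Fourier coefficients.
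\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

Optimal transport gives a natural measure of how well a finite point set represents a continuous density. Minimizing the quadratic transport cost over the positions of the points is the optimal quantization problem, which arises in signal compression, mesh generation and sampling. Gersho \cite{Gersho} conjectured that large optimal configurations are locally made of congruent cells. In the plane the cells are regular hexagons, by the moment theorem of Fejes T\'oth \cite{FejesToth} and its stable form \cite{Gruber}; see \cite{BPT} for a related transport energy. To our knowledge the optimal structure is unknown in every dimension $d\ge3$. This includes $d=8$ and $d=24$, where the $E_8$ and Leech lattices are the best known quantizers \cite{SPLAG}. A recent local result for $d=3$ is \cite{AydinIacobelli}.

In computations the cost is often regularized by $\varepsilon$ times a relative entropy \cite{Cuturi}. The resulting soft quantization problem is studied in \cite{LP}, and it underlies the regularized version \cite{Qin} of transport-based blue noise sampling \cite{deGoes}. Khamlich, Romor and Rozza \cite{KRR} develop fast solvers for regularized semi-discrete optimal transport (RSOT). They use them inside a Lloyd iteration that optimizes a growing number of equally weighted points at fixed $\varepsilon$. Such an iteration enforces a first-order condition. This leaves open what the global minimizers are and how small their cost is.

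These questions are not perturbations of the classical ones. When $\varepsilon$ is fixed and $N$ grows, each source point is shared among roughly $N\varepsilon^{d/2}$ targets, so there are no cells to estimate one at a time. The part of the cost that distinguishes good patterns is also exponentially small in $\varepsilon N^{2/d}$. Errors of this type occur in approximation by finite Gaussian mixtures, where one-dimensional rates are known up to constants in the exponent \cite{MWY}.

To leading order the cost is a Gaussian pair energy, which is itself used for blue noise sampling \cite{ARW}. Cohn and Kumar \cite{CK} conjectured that the hexagonal, $E_8$ and Leech lattices minimize all such energies. Cohn, Kumar, Miller, Radchenko and Viazovska \cite{CKMRV22} proved this for $d=8,24$. For the plane there is a local theorem of Lebl\'e \cite{Leble}, and the full statement is the subject of a recent preprint of OpenAI \cite{OpenAI}; see also \cite{FP}. These are the closest earlier results, but they do not identify the minimizers of the transport cost. That cost contains interactions of every order. Even a tiny many-body term could favor a small density of dislocations or grain boundaries, unless each defect has a definite price.

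We show that it does not, and that the three lattices are the exact minimizers (Theorem~\ref{thm:main}). The proof has three components.

\begin{enumerate}
\item \textbf{Comparison with the Lattice:} Every smooth local statistic of a configuration differs on average from its lattice value by a multiple of the mean \emph{squared} defect. The first-order terms cancel, even when no global lattice coordinates exist.

\item \textbf{Stability of the Gaussian Energy:} The excess Gaussian energy controls the mean squared defect with only a polynomial loss. For $d=8,24$ we use the sphere packing functions of \cite{Viazovska,CKMRV17}. For $d=2$ we prove a frequency-space counterpart of the fact that a disc can touch only six others.

\item \textbf{Control of the Many-Body Terms:} The first component shows that the non-quadratic part of the cost varies exponentially less than the stability margin given by the second.
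\end{enumerate}

Section~\ref{sec:formulation} formulates the problem and states the theorem. Sections~\ref{sec:comparison}, \ref{sec:stability} and \ref{sec:nonlinear} treat the three components in turn. Section~\ref{sec:applications} applies the result to tori and cubes, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are collected in the appendices.

\section{Mathematical Formulation of Regularized Quantization}
\label{sec:formulation}

Let $\mu$ be the uniform measure on a domain $\Omega\subset\R^d$ of unit volume, and let $\nu_N=\frac1N\sum_j\delta_{y_j}$. With quadratic cost and reference measure $\mu\otimes\nu_N$, the RSOT cost of \cite{KRR} is
\begin{equation}
\label{eq:rsot}
\W_\varepsilon(\mu,\nu_N)=\inf\sum_{j=1}^N\int_\Omega\Big(\tfrac12|x-y_j|^2+\varepsilon\log(Np_j(x))\Big)p_j(x)\dd x ,
\end{equation}
where $p_j\ge0$, $\sum_jp_j=1$ and $\int_\Omega p_j=1/N$. Dilating by $N^{1/d}$ gives the points density one and replaces $\varepsilon$ by
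\[
t=\varepsilon N^{2/d}.
\]
To remove boundary effects we pose the dilated problem periodically, with an arbitrary period. We return to \eqref{eq:rsot} in Section~\ref{sec:applications}.

\begin{definition}[Configurations]
A \emph{configuration} is a multiset $Y\subset\R^d$ that is invariant under a lattice $\Gamma$ of some integer covolume $N$ and has $N$ points per period. We write $\nu=\sum_{y\in Y}\delta_y$, and $\av{\cdot}$ for the mean of a periodic function.
\end{definition}

\begin{problem}[Periodic Regularized Quantization]
Given $t>0$, minimize over all configurations the cost per point
\begin{equation}
\label{eq:periodic}
W_t(Y)=\inf\frac1N\sum_{y\in Y/\Gamma}\int_{\R^d}\Big(\tfrac12|x-y|^2+t\log p_y(x)\Big)p_y(x)\dd x .
\end{equation}
The infimum is over $p_y\ge0$ with $\sum_{y\in Y}p_y=1$, $\int p_y=1$, and $p_{y+\gamma}(\cdot+\gamma)=p_y$ for $\gamma\in\Gamma$.
\end{problem}

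Let $g_t(x)=(2\pi t)^{-d/2}e^{-|x|^2/2t}$, and set
\[
f=g_t*\nu,\qquad \F_t(Y)=-\av{\log f}.
\]
Jensen's inequality gives $\sum_yp_y\log(p_y/g_t(\cdot-y))\ge-\log f$. Hence
\begin{equation}
\label{eq:dual}
W_t(Y)\ge t\,\F_t(Y)-\tfrac{dt}{2}\log(2\pi t).
\end{equation}
If $Y$ is a lattice, then $p_y=g_t(\cdot-y)/f$ is admissible by symmetry, and equality holds. This is the known link between entropic transport and Gaussian likelihoods \cite{RW}.

From now on $d\in\{2,8,24\}$, and $\Lambda$ is the lattice of covolume one listed in Table~\ref{tab:lattices}. Its shortest nonzero vectors have length $a$. The reciprocal lattice $2\pi\Lambda^*$ has $\tau$ shortest nonzero vectors, of length $k=2\pi a$.

\begin{table}[htbp]
\centering
\caption{The three lattices.}
\label{tab:lattices}
\begin{tabular}{rlccr}
\toprule
$d$ & $\Lambda$ & $a^2$ & $k^2$ & $\tau$\\
\midrule
$2$ & hexagonal & $2/\sqrt3$ & $8\pi^2/\sqrt3$ & $6$\\
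$8$ & $E_8$ & $2$ & $8\pi^2$ & $240$\\
$24$ & Leech & $4$ & $16\pi^2$ & $196560$\\
\bottomrule
\end{tabular}
\end{table}

Fix a radius $r_0$ that is not the length of a vector of $\Lambda$. Take it so large that the ball $B_{r_0/4}$ contains a basis of $\Lambda$ and the Voronoi cell of the origin.

\begin{definition}[Defect]
\label{def:defect}
For $y\in Y$ let
\[
D(y)=\min\Big\{1,\ \min\sum_{\lambda\in\Lambda\cap B_{r_0}}|y_\lambda-y-O\lambda|^2\Big\}.
\]
The inner minimum is over orthogonal matrices $O$ and bijections $\lambda\mapsto y_\lambda$ from $\Lambda\cap B_{r_0}$ to $Y\cap B(y,r_0)$ with $y_0=y$. It is $+\infty$ if there is no bijection. The \emph{defect} of $Y$ is $D=D(Y)=\frac1N\sum_{y\in Y/\Gamma}D(y)$.
\end{definition}

Thus $D$ adds the proportion of points with a wrong neighborhood to the mean squared strain at the other points.

\begin{theorem}[Crystallization]
\label{thm:main}
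Let $d\in\{2,8,24\}$. There are constants $t_0$ and $C$, depending only on $d$, such that for every $t\ge t_0$ and every configuration $Y$,
\begin{equation}
\label{eq:main}
\frac{W_t(Y)-W_t(\Lambda)}{t}\ \ge\ \F_t(Y)-\F_t(\Lambda)\ \ge\ t^{-C}e^{-k^2t}\,D(Y).
\end{equation}
In particular, $\Lambda$ is the unique minimizer of $W_t$ and of $\F_t$, up to isometries of $\R^d$.
\end{theorem}

The proof is completed in Section~\ref{sec:nonlinear}. For $d=8,24$ it relies only on published results. For $d=2$ it relies on the preprint \cite{OpenAI}, through the statement recalled as Theorem~\ref{thm:universal} and nothing else.

\begin{remark}[Size of the Terms]
Poisson summation gives $|g_t*\sum_\lambda\delta_\lambda-1|\le Ce^{-k^2t/2}$ and
\begin{equation}
\label{eq:latticevalue}
\F_t(\Lambda)=\big(\tfrac\tau2+o(1)\big)e^{-k^2t}\qquad(t\to\infty).
\end{equation}
So \eqref{eq:main} bounds the defect by a power of $t$ times the \emph{relative} excess of $\F_t$.
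\end{remark}

\section{Comparison with the Lattice}
\label{sec:comparison}

Throughout, $t$ is sufficiently large. The constants $C,c>0$ depend only on $d$ and may change from line to line. A quantity is $O(t^{-\infty})$ if it is $O(t^{-M})$ for every $M$. All estimates are uniform in $Y$ and $\Gamma$. We use $\widehat\varphi(\xi)=\int\varphi(x)e^{-i\xi\cdot x}\dd x$, and $T_b$ is the Fourier multiplier with symbol $b$.

\subsection{Exclusion of Clusters}
It is enough to consider configurations whose smoothed density is bounded.

\begin{lemma}
\label{lem:clusters}
There is a constant $C_0$ with the following property. Let $0<\kappa\le1/t$. If $\F_t(Y)-\kappa D(Y)<\F_t(\Lambda)$ for some configuration, then the same holds for a configuration with $f\le C_0$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:clusters}.
\end{proof}

\emph{We assume $f\le C_0$ until the end of Section~\ref{sec:nonlinear}, and in Appendices~\ref{app:comparison} and~\ref{app:kissing}.} In particular,
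\begin{equation}
\label{eq:crude}
\nu(B(x,1))\le Ct^{d/2}\qquad\text{for all }x.
\end{equation}

\subsection{Low Frequencies}
Expand $\nu=\sum_{\xi\in2\pi\Gamma^*}c_\xi e^{i\xi\cdot x}$, so that $c_0=1$. Put
\[
q=e^{-k^2t/2},\qquad\delta=t^{-1/2},\qquad s(\xi)=|\xi|^2-k^2,\qquad z(\xi)=e^{-ts(\xi)/2}=\widehat{g_t}(\xi)/q .
\]
We measure the low-frequency content of $Y$ by
\begin{equation}
\label{eq:low}
\ell=\sum_{0<|\xi|\le k-\delta}|c_\xi|^2,\qquad L=\sum_{0<|\xi|\le k-\delta}z^2|c_\xi|^2,\qquad\text{so that}\quad \ell\le e^{-\sqrt t}L .
\end{equation}
We also set $\Db=D+t^{d/2}\ell$. Let $\chi_0$ be a radial cutoff, smooth at scale $\delta$, equal to $1$ for $|\xi|\le k-2\delta$ and to $0$ for $|\xi|\ge k-\delta$. Write $\nu^\lo=T_{\chi_0}\nu-1$, so that $\av{(\nu^\lo)^2}\le\ell$. All cutoffs take values in $[0,1]$.

Fix a positive radial Schwartz function $K$ with $\int K=1$ and $\widehat K$ supported in $B_{k/2}$. Let $v=K*\nu-1=K*\nu^\lo$. Then $\av{v^2}\le\ell$. Since $\nu(B(x,R))\le C\int_{B(x,R+1)}K*\nu$, we have
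\begin{equation}
\label{eq:count}
\nu(B(x,R))^2\le CR^{2d}+CR^d\int_{B(x,R+1)}v^2\qquad(R\ge1).
\end{equation}

\subsection{Local Statistics}
For each $y\in Y/\Gamma$ choose a matrix $O_y$ attaining the inner minimum in Definition~\ref{def:defect}, or any orthogonal matrix if there is no bijection. A \emph{frame} is a pair $\alpha=(y,O)$ with $O\in O_y\Aut(\Lambda)$. We write $\E$ for the uniform average over the finitely many frames modulo $\Gamma$. For a test function $\varphi$ let
\[
\Theta_\alpha(\varphi)=\sum_{y'\in Y}\varphi\big(O^{T}(y'-y)\big)-\sum_{\lambda\in\Lambda}\varphi(\lambda),\qquad
\|\varphi\|=\max_{j\le2}\sup_x\,(1+|x|)^{m_0}|\nabla^j\varphi(x)|,
\]
where $m_0$ is a sufficiently large dimensional constant.

\begin{lemma}
\label{lem:comparison}
If $D=0$, then $Y$ is congruent to $\Lambda$. In general,
\[
\E\sup_{\|\varphi\|\le1}|\Theta_\alpha(\varphi)|^2\le C\Db
\qquad\text{and}\qquad
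|\E\,\Theta_\alpha(\varphi)|\le C\|\varphi\|\,\Db .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:comparison}.
\end{proof}

The point of the second bound is that it has $\Db$, where the first would give only $\Db^{1/2}$. For radial $\varphi$ it concerns a pair energy. Writing $m=\widehat\varphi$, we have
\begin{equation}
\label{eq:pair}
X[m]:=\sum_{\xi\ne0}m(\xi)|c_\xi|^2-\sum_{\zeta\in2\pi\Lambda^*\setminus\{0\}}m(\zeta)=\E\,\Theta_\alpha(\varphi),
\qquad |X[m]|\le C\|\varphi\|\,\Db .
\end{equation}

\section{Stability of the Gaussian Energy}
\label{sec:stability}

The variance of $f$ exceeds its lattice value by $q^2X[z^2]$. This section bounds that excess from below.

\begin{proposition}
\label{prop:stability}
We have $X[z^2]\ge(1-o(1))L+t^{-C}\Db$ as $t\to\infty$.
\end{proposition}

By \eqref{eq:low}, any term $t^C\ell$ is $o(1)L$. It therefore suffices to prove the proposition with $D$ in place of $\Db$.

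\subsection{Dimensions 8 and 24}
We use the sphere packing functions with the roles of space and frequency exchanged.

\begin{theorem}[Viazovska \cite{Viazovska}; Cohn, Kumar, Miller, Radchenko and Viazovska \cite{CKMRV17}]
\label{thm:magic}
For $d=8,24$ there is a radial Schwartz function $u\ge0$ with the following properties.
\begin{enumerate}
\item It vanishes exactly on the spheres $|x|^2=a^2,a^2+2,a^2+4,\dots$, and these radial zeros have order exactly two.
\item We have $\widehat u\le0$ for $|\xi|\ge k$ and $\widehat u=0$ on $2\pi\Lambda^*\setminus\{0\}$. The radial zero of $\widehat u$ at $|\xi|=k$ is simple.
\end{enumerate}
\end{theorem}

Here $u$ is the Fourier transform of the auxiliary function of those papers. The orders of the zeros can be read off from the explicit formulas given there. In particular, for $|x|^2>a^2-2$ the function $u$ is $\sin^2(\pi|x|^2/2)$ times the Laplace transform of a nonzero nonnegative function. We multiply $u$ by a positive constant so that $\widehat u=-s+O(s^2)$ near $|\xi|=k$. Since $u$ vanishes on $\Lambda\setminus\{0\}$,
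\[
\Pi:=X[\widehat u]=\frac1N\sum_{y\in Y/\Gamma}\ \sum_{y'\ne y}u(y-y')\ge0 ,
\]
where $y'\neq y$ refers to distinct elements of the multiset $Y$.

The next lemma makes the uniqueness argument of Cohn and Elkies \cite{CE} quantitative. For packings, a result of this kind is due to B\"or\"oczky, Radchenko and Ramos \cite{BRR}.

\begin{lemma}
\label{lem:even}
We have $D\le C(\Pi+t^{d/2}\ell)$.
\end{lemma}

\begin{proof}
For $y\in Y$ and $R\ge r_0$ set
\[
\Pi_R(y)=\sum_{y'\ne y''\in Y\cap B(y,R)}u(y'-y'')+\int\frac{v(y+x)^2}{(1+|x|)^{d+1}}\dd x .
\]
We first show that $D(y)\to0$ along any sequence of configurations and points with $R\to\infty$ and $\Pi_R(y)\to0$.

Translate $y$ to the origin. By \eqref{eq:count} the measures $\nu$ have uniform polynomial growth. A subsequence converges locally to the counting measure $\nu_\infty$ of a multiset $Y_\infty\ni0$, and $K*\nu_\infty=1$. The squared distance between two distinct elements of $Y_\infty$ is an even integer at least $a^2$. So $Y_\infty$ is a separated set of density one, and it generates an even integral lattice $\Lambda'$ of rank $d$.

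The covolume of $\Lambda'$ is at most one and its square is an integer. Hence $\Lambda'$ is unimodular and $\Lambda'\setminus Y_\infty$ has density zero. Every vector of $\Lambda'$ is then a difference of two points of $Y_\infty$, so no nonzero vector is shorter than $a$. By the uniqueness of the $E_8$ and Leech lattices \cite{SPLAG}, $\Lambda'$ is congruent to $\Lambda$. Poisson summation gives $K*\sum_{\lambda\in\Lambda'}\delta_\lambda=1=K*\nu_\infty$. As $K>0$, this forces $Y_\infty=\Lambda'$, and so $D(y)\to0$.

We can thus fix $R$ such that $\Pi_R(y)\le1/R$ makes $D(y)$ smaller than a prescribed constant. The zeros of $u$ are nondegenerate, so the Gram matrix of the vectors $y_\lambda-y$ is then within $C\Pi_R(y)^{1/2}$ of that of the vectors $\lambda$. These span $\R^d$, and therefore $D(y)\le C\Pi_R(y)$. The same bound is trivial when $\Pi_R(y)>1/R$.

Call $y$ crowded if $\nu(B(y,1))$ exceeds a large constant. By \eqref{eq:count} and \eqref{eq:crude}, the proportion of crowded points is at most $Ct^{d/2}\ell$. A given pair $y',y''$ enters $\Pi_R(y)$ for a bounded number of uncrowded $y$. Summing over those $y$ proves the lemma.
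\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stability} for $d=8,24$]
Fix a small $s_0>0$. Let $\chi_1$ be a smooth radial cutoff, independent of $t$, equal to $1$ for $|s|\le s_0/2$ and to $0$ for $|s|\ge s_0$. Define $m_1$ and $m_2$ by
\[
z^2=t\widehat u+\chi_1+m_1+m_2,\qquad m_1=(1-\chi_1)z^2\one_{s>0}.
\]
Then $m_2$ vanishes on $2\pi\Lambda^*\setminus\{0\}$. It is also nonnegative:
\begin{itemize}
\item For $s\ge s_0$ we have $m_2=-t\widehat u\ge0$. For $s_0/2\le s\le s_0$ we have $m_2\ge ts/2-1\ge0$.
\item For $|s|\le s_0/2$ we have $m_2\ge e^{-ts}-1+ts-Cts^2\ge0$, because $e^{-x}-1+x\ge\frac13\min(x^2,|x|)$ and $s_0$ is small.
\item For $|\xi|\le k-\delta$ we have $m_2\ge z^2-Ct\ge(1-o(1))z^2$.
\end{itemize}
Hence $X[m_2]\ge(1-o(1))L$. The Schwartz seminorms of $\chi_1+m_1$ are bounded uniformly in $t$. So \eqref{eq:pair} gives
\[
X[z^2]\ge t\Pi-C\Db+(1-o(1))L .
\]
By Lemma~\ref{lem:even} and \eqref{eq:low}, this is at least $ctD+(1-o(1))L$.
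\end{proof}

\subsection{The Plane}
Here the input is an inequality with no remainder term.

\begin{theorem}[Universal optimality of the hexagonal lattice \cite{OpenAI}]
\label{thm:universal}
For every $t>0$ and every planar configuration $Y$,
\[
\frac1N\sum_{y\in Y/\Gamma}\sum_{y'\in Y}g_t(y-y')\ge\sum_{\lambda\in\Lambda}g_t(\lambda).
\]
\end{theorem}

Multiple points are covered by continuity. In our notation the theorem says that $X[z]\ge0$, and so $X[z^2]\ge X[z^2-2z]$. The function $z^2-2z$ is a Morse potential in the frequency variable. It has a steep wall for $|\xi|<k$ and a narrow well of depth one at $|\xi|=k$. In physical space, such potentials crystallize because at most six neighbors fit into the well \cite{HR,Theil}. We need the same fact for Fourier coefficients, together with a remainder.

\begin{lemma}[Kissing inequality in frequency space]
\label{lem:kissing}
For $d=2$,
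\[
\sum_{||\xi|-k|<\delta}(1-s^2)|c_\xi|^2\le6-t^{-C}D+t^C\ell .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:kissing}.
\end{proof}

\begin{remark}[Origin of the Number Six]
Suppose that $c_\xi=0$ for $0<|\xi|<k$. The exponentials whose frequencies lie in a half-open arc of $60^\circ$ of the circle $|\xi|=k$ are then orthonormal with respect to $\nu$. Bessel's inequality bounds the sum of $|c_\xi|^2$ over the arc by one, as in Lov\'asz's use of orthonormal representations \cite{Lovasz}. The difficulty is to keep the constant exactly six on an annulus, where the two ends of an arc interact. We do this by choosing the ends locally, in directions where the spectrum is weak.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:stability} for $d=2$]
Let $\chi_2$ be a radial cutoff, smooth at scale $\delta$, equal to $1$ for $|\xi|\le k+\delta/2$ and to $0$ for $|\xi|\ge k+\delta$. The Schwartz seminorms of $(1-\chi_2)(z^2-2z)$ are $O(t^{-\infty})$. By Theorem~\ref{thm:universal} and \eqref{eq:pair},
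\[
X[z^2]\ge6+\sum_{\xi\ne0}\chi_2(z^2-2z)|c_\xi|^2-O(t^{-\infty})\Db .
\]
The frequencies with $|\xi|\le k-\delta$ contribute $(1-o(1))L$. For $||\xi|-k|<\delta$ we have
\[
1+\chi_2(z^2-2z)=1-\chi_2+\chi_2(1-z)^2\ge c\min(1,t^2s^2)\ge s^2 .
\]
Lemma~\ref{lem:kissing} and \eqref{eq:low} now give $X[z^2]\ge(1-o(1))L+t^{-C}D$.
\end{proof}

\section{Control of the Many-Body Terms}
\label{sec:nonlinear}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality in \eqref{eq:main} follows from \eqref{eq:dual}. By Lemma~\ref{lem:clusters}, it suffices to prove the second when $f\le C_0$. Let $w=f-1$, and let $w_\Lambda$ be the corresponding function for $\Lambda$. Then
\[
\F_t(Y)=\av{w-\log(1+w)},\qquad\av{w^2}-\av{w_\Lambda^2}=q^2X[z^2],\qquad|w_\Lambda|\le Cq .
\]
Put $g^\hi=g_t-T_{\chi_0}g_t$ and $w^\lo=g_t*\nu^\lo$, so that $w=w^\lo+g^\hi*\nu$. The spectrum of $g^\hi$ lies in $|\xi|\ge k-2\delta$. Together with \eqref{eq:crude}, this gives
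\begin{equation}
\label{eq:split}
\|g^\hi\|\le q^{1-o(1)},\qquad|g^\hi*\nu|\le q^{1-o(1)},\qquad\av{(w^\lo)^2}\le q^2L .
\end{equation}

\emph{Large values of $w$.} Let $\Phi(r)$ be the product of $r-\log(1+r)-r^2/2$ with a cutoff, smooth at scale $\sqrt q$, equal to $1$ for $|r|\le\sqrt q$ and to $0$ for $|r|\ge2\sqrt q$. There is $c_0\in(0,\frac12)$ such that $r-\log(1+r)\ge c_0r^2$ on $(-1,C_0]$. Hence
\[
w-\log(1+w)\ge\tfrac12w^2+\Phi(w)-(\tfrac12-c_0)w^2\one_{|w|>\sqrt q},
\]
with equality for $w_\Lambda$. Where $|w|>\sqrt q$, we have $w=(1+o(1))w^\lo$ by \eqref{eq:split}. Therefore
\begin{equation}
\label{eq:expansion}
\F_t(Y)-\F_t(\Lambda)\ge\tfrac12q^2X[z^2]-\big(\tfrac12-c_0+o(1)\big)q^2L+\av{\Phi(w)}-\av{\Phi(w_\Lambda)} .
\end{equation}

\emph{Small values of $w$.} Let $\Psi(r)=\Phi(r)/(1+r)$, so that $|\Psi'(r)|\le Cr^2$ and $|\Psi''|\le C\sqrt q$. Since $\Phi(w)=f\Psi(w)$,
\[
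\av{\Phi(w)}-\av{\Phi(w_\Lambda)}=\E\int g_t(x)\big[\Psi(w(y+Ox))-\Psi(w_\Lambda(x))\big]\dd x .
\]
The two arguments of $\Psi$ differ by
\[
\Theta_\alpha(g_t(\cdot-x))=w^\lo(y+Ox)+\Theta_\alpha(g^\hi(\cdot-x)).
\]
We apply Taylor's formula. By \eqref{eq:split}, the bound $f\le C_0$ and the first estimate of Lemma~\ref{lem:comparison}, the second-order remainder is at most
\[
C\sqrt q\,\big(\av{f(w^\lo)^2}+q^{2-o(1)}\Db\big)\le q^{5/2-o(1)}(L+\Db).
\]
The first-order term is $\E\,\Theta_\alpha(\varphi)$ with $\varphi=g_t*(g_t\Psi'(w_\Lambda))$. The periodic function $\Psi'(w_\Lambda)$ has Fourier coefficients $\beta_\zeta=O(q^2)$, and a Gaussian integration gives
\[
\varphi(x)=g_{2t}(x)\sum_{\zeta\in2\pi\Lambda^*}\beta_\zeta\,e^{-t|\zeta|^2/4}e^{i\zeta\cdot x/2}.
\]
The term $\zeta=0$ contributes $\beta_0q^2X[z^2]$. The remaining terms have total norm at most $q^{5/2-o(1)}$. By the second estimate of Lemma~\ref{lem:comparison}, they contribute at most $q^{5/2-o(1)}\Db$ in absolute value.

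\emph{Conclusion.} Inserting these bounds into \eqref{eq:expansion} yields
\[
q^{-2}\big(\F_t(Y)-\F_t(\Lambda)\big)\ge\big(\tfrac12-o(1)\big)X[z^2]-\big(\tfrac12-c_0+o(1)\big)L-q^{1/3}\Db .
\]
By Proposition~\ref{prop:stability}, the right-hand side is at least $t^{-C}\Db$. This proves \eqref{eq:main}. Uniqueness follows from the first assertion of Lemma~\ref{lem:comparison}, whose proof does not use $f\le C_0$.
\end{proof}

\section{Applications}
\label{sec:applications}

\subsection{Application: Quantization Error at Fixed Regularization}
Fix $\varepsilon>0$ and a lattice $\Gamma_0$ of covolume one. Consider \eqref{eq:rsot} on the torus $\R^d/\Gamma_0$, with the quadratic cost replaced by
\[
-\varepsilon\log\sum_{\gamma\in\Gamma_0}e^{-|x-y-\gamma|^2/2\varepsilon}.
\]
The Gibbs kernel is then a multiple of the heat kernel, as in \cite{Solomon}. Let $Y$ be the periodic extension of the $N$ points, dilated by $N^{1/d}$. Optimizing in \eqref{eq:periodic} over how mass is shared among the translates of each point shows that the torus cost equals $N^{-2/d}W_t(Y)+\varepsilon\log N$. Let $\mathcal E_N$ be the infimum of this cost over the $N$ points, plus $\frac{d\varepsilon}2\log(2\pi\varepsilon)$.

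\begin{corollary}
\label{cor:torus}
Let $d\in\{2,8,24\}$ and $t=\varepsilon N^{2/d}\ge t_0$. Then $\mathcal E_N\ge\varepsilon\F_t(\Lambda)$. If some congruent copy of $N^{-1/d}\Lambda$ is $\Gamma_0$-periodic, then equality holds and the minimizers are exactly these copies. For every $\Gamma_0$ and every $\varepsilon>0$,
\[
\lim_{N\to\infty}N^{-2/d}\log\mathcal E_N=-k^2\varepsilon .
\]
\end{corollary}

\begin{proof}
The first two claims restate Theorem~\ref{thm:main}. With \eqref{eq:latticevalue} they give the lower bound in the third. For the upper bound we use the equidistribution of Hecke points \cite{COU}: the sublattices of index $N$ of a fixed lattice, rescaled to covolume one, equidistribute in the space of lattices as $N\to\infty$. Apply this to $\Gamma_0^*$ and take duals. We obtain lattices $\Gamma_N\supset\Gamma_0$ of index $N$ with $Y_N=N^{1/d}\Gamma_N\to\Lambda$. Equality holds in \eqref{eq:dual} for $Y_N$, so for large $N$
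\[
\mathcal E_N\le\varepsilon\F_t(Y_N)\le\varepsilon\sum_{\zeta\in2\pi Y_N^*\setminus\{0\}}e^{-t|\zeta|^2}=e^{-(k^2+o(1))t}.\qedhere
\]
\end{proof}

\subsection{Application: Blue Noise Sampling in a Cube}
We now return to the original functional \eqref{eq:rsot} on $\Omega=[0,1]^d$. Given $y_1,\dots,y_N$, let $Y$ be their $\Z^d$-periodic extension, dilated by $N^{1/d}$. The next result is the regularized counterpart of Fejes T\'oth's inequality and of Gersho's conjecture.

\begin{corollary}
\label{cor:cube}
Let $d\in\{2,8,24\}$ and $t=\varepsilon N^{2/d}\ge t_0$. Every choice of $N$ points satisfies
\begin{equation}
\label{eq:cube}
\varepsilon^{-1}\W_\varepsilon(\mu,\nu_N)+\tfrac d2\log(2\pi\varepsilon)\ge\F_t(\Lambda)+t^{-C}e^{-k^2t}D(Y).
\end{equation}
As $N\to\infty$ with $t$ fixed, the minimum of the left-hand side tends to $\F_t(\Lambda)$. Consequently the minimizers satisfy $D(Y)\to0$.
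\end{corollary}

\begin{proof}
The periodic extension of a plan on the cube is admissible in \eqref{eq:periodic}. This gives \eqref{eq:cube}.

For the upper bound we work in the cube of volume $N$. Start from the optimal plan of $\Lambda$, and reassign all mass that travels farther than $r$ to its nearest lattice point. By symmetry the new plan is admissible, and its cost tends to $W_t(\Lambda)$ as $r\to\infty$. Keep the lattice points of the cube at distance at least $r+2$ from its boundary, together with their parts of this plan.

The unassigned density has integer mass $O_r(N^{1-1/d})$. It lives in a boundary layer of width $O(r)$ and equals one within distance $2$ of the boundary. We split it into pieces of unit mass and diameter $O_r(1)$. To do so, take a grid of mesh close to one and attach all unassigned mass to the nearest boundary cells. Walk around a spanning tree of these cells, share the mass of each cell equally among its visits, and cut whenever the accumulated mass is an integer. Place one new point in each piece. The entropy terms of these pieces are nonpositive, so their total cost is at most $O_r(N^{1-1/d})$. Divide by $N$, let $N\to\infty$, and then let $r\to\infty$.
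\end{proof}

\begin{remark}[Global Minimizers Are Not Noise]
Blue noise patterns are meant to have little low-frequency content while remaining irregular. In the setting of Corollary~\ref{cor:cube}, global minimization destroys the irregularity. A regularized Lloyd iteration that returns disordered patterns for large $N$ has not found the global minimum, and \eqref{eq:cube} bounds the gap from below.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have determined the optimal equal-weight targets of entropy-regularized semi-discrete transport from a uniform density in dimensions $2$, $8$ and $24$, when $\varepsilon N^{2/d}$ is large. They are the hexagonal, $E_8$ and Leech lattices, exactly and not only in the limit, and each defect has a quantified cost.

Several questions remain. We have not computed $t_0$, and we make no claim for $t<t_0$. In the plane, Fejes T\'oth's theorem at $t=0$ suggests that the hexagonal lattice is optimal for all $t$. Free weights, non-uniform densities and the spherical setting of \cite{KRR} are not covered. In dimension three the natural candidate for large $t$ is the body-centered cubic lattice, whose dual is the densest lattice packing. The missing ingredient there is an analogue of Proposition~\ref{prop:stability}.

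\appendix

\section{Proof of the Exclusion of Clusters}
\label{app:clusters}

We prove Lemma~\ref{lem:clusters}. Replace $\Gamma$ by a large integer multiple of itself. We may then assume that all balls used below embed in the torus $\mathbb T=\R^d/\Gamma$, and that the periodization $G$ of $g_t$ satisfies $G\le1$.

Among $\Gamma$-periodic configurations with $\F_t-\kappa D<\F_t(\Lambda)$, choose $Y$ for which $N(\F_t-\kappa D)$ is within $1/8$ of its infimum. Then $\F_t(Y)\le1$. Moving one point changes $ND$ by at most $C$, because a ball of radius $r_0$ contains a bounded number of points with $D(y)<1$. Write $G_y=G(\cdot-y)$. Moving $y\in Y$ to $y'\in\mathbb T$ shows that
\begin{equation}
\label{eq:exchange}
I(y'):=\int_{\mathbb T}\log\Big(1+\frac{G_{y'}}f\Big)\le J(y)+\frac14,\qquad\text{where}\quad J(y):=-\int_{\mathbb T}\log\Big(1-\frac{G_y}f\Big).
\end{equation}
For $h=f$ and $h=G$ we have $\nabla^2\log h\ge-t^{-1}\mathrm{Id}$. It follows that $\frac t2|\nabla\log h|^2\le\log(\max h/h)$, that is,
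\begin{equation}
\label{eq:lipschitz}
\sqrt{\log(\max h/h)}\ \text{ is }(2t)^{-1/2}\text{-Lipschitz}.
\end{equation}

\emph{Every removal is costly.} Since $\av f=1$, Jensen's inequality gives $\av I\ge\int_{\mathbb T}\log(1+G)\ge1/2$. So $J(y)\ge1/4$ for all $y\in Y$.

\emph{No insertion gains much.} By volume packing, at least half of the points $y$ have another point $y''$ within distance $C$. Take such a $y$ and let $p=G_y/f$. Where $p>1/2$, \eqref{eq:lipschitz} gives
\[
-\log(1-p)\le\log(2G_y/G_{y''})\le C+2\log(\max G/G_y)\le C+2\log_+(1/f).
\]
Hence $-\log(1-p)\le Cp\,(1+\log_+(1/f))$ everywhere. We sum over these $y$, using $\sum_yG_y=f$ and $\av{\log_+(1/f)}\le\F_t(Y)+1\le2$. This produces a point with $J(y)\le C$. By \eqref{eq:exchange}, $I\le C$ on $\mathbb T$.

\emph{Conclusion.} Suppose that $M=\max f=f(x_0)$ is large. If $f(x_1)\le M^{-1/4}$ at some point, then \eqref{eq:lipschitz} gives $f\le M^{-1/5}$ on $B(x_1,\sqrt t)$. This implies $I(x_1)\ge c\min(t^{d/2},M^{1/5})$, which contradicts $I\le C$. So $f\ge M^{-1/4}$ everywhere. We also have $f(x)\ge Me^{-|x-x_0|^2/2t}$, and therefore $f(x)\ge M^{3/8}e^{-|x-x_0|^2/4t}$.

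Since $\Delta f(x_0)\le0$, some $y\in Y$ satisfies $|y-x_0|^2\le dt$. For this point, $g_t(x-y)/f(x)\le CM^{-3/8}g_{4t}(x-y)$. Periodizing gives $G_y/f\le1/2$ and $J(y)\le CM^{-3/8}$. As $J(y)\ge1/4$, we conclude that $M\le C_0$.\qed

\section{Proof of the Comparison Lemma}
\label{app:comparison}

\subsection{Local Lattice Coordinates}
Let $y,y'\in Y$ have small defects, with $|y-y'|\le r_0/2$, and let $(y,O)$ be a frame. The descriptions of $Y$ around $y$ and around $y'$ both apply on $B(y',r_0/3)$. So $O_{y'}^TO$ maps a basis of $\Lambda$ to within $C(D(y)+D(y'))^{1/2}$ of vectors of $\Lambda$. Inner products in $\Lambda$ form a discrete set, so these vectors have the same Gram matrix as the basis. Hence there is a frame $(y',O')$ with
\begin{equation}
\label{eq:step}
|O'-O|\le C(D(y)+D(y'))^{1/2}.
\end{equation}

For $R\ge r_0$ let $S_R(y)=\sum_{|y'-y|\le C_1R}D(y')$. Call $y$ and its frames \emph{$R$-regular} if $S_R(y)\le c_1R^{-4}$, where $C_1$ is large and $c_1$ is small. Let $\alpha=(y,O)$ be $R$-regular and let $\lambda\in\Lambda\cap B_{2R}$. Iterate \eqref{eq:step} along a path of $O(R)$ basis steps from $0$ to $\lambda$. This gives a frame $\alpha+\lambda=(y_\lambda,O_\lambda)$ with
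\begin{equation}
\label{eq:chart}
|y_\lambda-y-O\lambda|+R\,|O_\lambda-O|\le CR^2S_R(y)^{1/2}.
\end{equation}
It is the only frame near $(y+O\lambda,O)$, because points of small defect are isolated and $\Aut(\Lambda)$ is finite. The balls $B(y_\lambda,r_0/2)$ cover $B(y,R)$, so every point of $Y\cap B(y,R)$ is one of the $y_\lambda$. If $D=0$, this holds for all $R$ with no error, and $Y=y+O\Lambda$.

By \eqref{eq:count} and \eqref{eq:crude}, any function $h:Y/\Gamma\to[0,1]$ satisfies
\[
\E\big[\nu(B(y,R))^2h(y)\big]\le CR^{2d}(\E h+t^{d/2}\ell).
\]
Apply this first to $h=D(\cdot)$ with radius $C_1R$, and then to the indicator of the points that are not $R$-regular. With Markov's inequality we get
\begin{equation}
\label{eq:irregular}
\E S_R\le CR^C\Db,\qquad\E\big[\nu(B(y,R))^2\,\one_{y\text{ not $R$-regular}}\big]\le CR^C\Db .
\end{equation}

\subsection{The Mean Square Bound}
If $\alpha$ is $\max(|\lambda|,r_0)$-regular, define
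\[
U_\alpha(\lambda)=O^T(y_\lambda-y)-\lambda,\qquad\omega_\alpha(\lambda)=O^TO_\lambda-\mathrm{Id}.
\]
Otherwise set both to zero. Let $\varphi$ be supported in $B_R$, with $C^2$ norm at most one. For an $R$-regular frame,
\begin{equation}
\label{eq:linear}
\Theta_\alpha(\varphi)=\sum_\lambda\nabla\varphi(\lambda)\cdot U_\alpha(\lambda)+O(R^CS_R)=O(R^CS_R^{1/2}).
\end{equation}
For any frame, $|\Theta_\alpha(\varphi)|\le\nu(B(y,R))+CR^d$. By \eqref{eq:irregular}, $\E\sup|\Theta_\alpha(\varphi)|^2\le CR^C\Db$, where the supremum is over such $\varphi$. A function with $\|\varphi\|\le1$ is a sum, over dyadic $R$, of such functions multiplied by $O(R^{-m_0})$. For large $m_0$, Minkowski's inequality gives the first estimate of Lemma~\ref{lem:comparison}.

\subsection{Cancellation of the First-Order Term}
Let $\lambda,\lambda'\in\Lambda$ and $R=C(1+|\lambda|+|\lambda'|)$. On $R$-regular frames, the uniqueness in \eqref{eq:chart} gives $(\alpha+\lambda)+\lambda'=\alpha+(\lambda+\lambda')$ and $(\alpha+\lambda)+(-\lambda)=\alpha$. So $\alpha\mapsto\alpha+\lambda$ is injective on them. By \eqref{eq:irregular}, this substitution changes averages of bounded quantities by $O(R^C\Db)$. We write $\simeq$ for equality up to such errors. On these frames,
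\begin{align*}
U_\alpha(\lambda+\lambda')&=U_\alpha(\lambda)+U_{\alpha+\lambda}(\lambda')+\omega_\alpha(\lambda)\lambda'+\omega_\alpha(\lambda)U_{\alpha+\lambda}(\lambda'),\\
\mathrm{Id}&=(\mathrm{Id}+\omega_\alpha(\lambda))(\mathrm{Id}+\omega_{\alpha+\lambda}(-\lambda)).
\end{align*}
The quadratic terms are $O(R^CS_R)$ by \eqref{eq:chart}. The second identity gives $\E\omega_\alpha(\lambda)+\E\omega_\alpha(-\lambda)\simeq0$. Replacing $O$ by $-O$ shows that $\E\omega_\alpha(\lambda)=\E\omega_\alpha(-\lambda)$. Hence $\E\omega_\alpha(\lambda)\simeq0$.

The first identity now shows that $\E U_\alpha(\lambda)$ is additive in $\lambda$ up to $\simeq$. Summing along basis steps gives $\E U_\alpha(\lambda)\simeq A\lambda$ for some matrix $A$. The left-hand side is equivariant under $\Aut(\Lambda)$, which acts absolutely irreducibly for our three lattices. After averaging over this group we may take $A=\sigma\,\mathrm{Id}$ with $\sigma\in\R$. By \eqref{eq:linear} and the dyadic decomposition,
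\[
\E\,\Theta_\alpha(\varphi)=\sigma\sum_\lambda\lambda\cdot\nabla\varphi(\lambda)+O(\|\varphi\|\Db).
\]
Finally take $\varphi=K$. The left-hand side equals $\sum_{\xi\ne0}\widehat K(\xi)|c_\xi|^2=O(\ell)$. The sum on the right equals $\int x\cdot\nabla K=-d$, by Poisson summation. So $\sigma=O(\Db)$, and the second estimate follows.\qed

\section{Proof of the Kissing Inequality in Frequency Space}
\label{app:kissing}

Here $d=2$, and $A\preceq B$ means $A\le t^CB$. We prove an inequality in a window of radius $1/\delta$ around each point $x$, show that its remainder controls the defect near $x$, and average over $x$. The additional scales are
\[
\sigma=\delta^{9/10},\qquad\sigma_1=\delta^{4/5},\qquad R=\delta^{-11/10}.
\]
All multipliers $b$ below are supported in $B_{2k}$ and satisfy $|\nabla^jb|\le C_j\delta^{-j}$. We say that a function $h$ has \emph{size} $\kappa$ if, for every $M$,
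\[
|h(x')|\le C_Mt^C\kappa\,(1+\delta|x'-x|)^{-M},
\]
with $C$ independent of $M$. Sizes multiply under products and are preserved by $T_b$.

\subsection{Local Quantities}
Fix a real Schwartz function that is positive on the closed unit disc and has its spectrum in that disc. Dilate it by $1/\delta$, center it at $x$ and normalize it in $L^2$. Call the result $\phi_0$. The four \emph{windows} are $\phi_0$ and the $L^2$-normalizations of $\partial_1\phi_0$, $\partial_2\phi_0$ and $\Delta\phi_0$. They have size $1$ and spectrum in $B_\delta$. Define
\[
\ell(x)=\int\frac{\nu^\lo(x+x')^2}{(1+|x'|)^3}\dd x',\qquad
E(x)=\min_{\nu'}\ \sup_{\|\varphi\|\le1}\Big|\int\varphi(\cdot-x)\dd(\nu-\nu')\Big|^2 ,
\]
where $\nu'$ runs over the counting measures of congruent copies of $\Lambda$. From now on $\nu'$ denotes a minimizer. We have $E(x)\preceq1$ and
\begin{equation}
\label{eq:means}
\av{\ell(\cdot)}\le C\ell,\qquad\av E\preceq\Db .
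\end{equation}
Indeed, if some $y\in Y$ is within distance $t$ of $x$, then $E(x)\preceq\sup_{\|\varphi\|\le1}|\Theta_\alpha(\varphi)|^2$ for any frame $\alpha$ at $y$, and Lemma~\ref{lem:comparison} applies. Otherwise $v(x)\le-1/2$ by \eqref{eq:crude}, and the proportion of such $x$ is at most $4\ell$.

For every window $\phi$ and multiplier $b$, \eqref{eq:crude} and the definition of $E$ show that
\begin{equation}
\label{eq:sizes}
T_b(\phi\nu)\text{ has size }1,\qquad T_b(\phi\nu)-T_b(\phi\nu')\text{ has size }E(x)^{1/2}.
\end{equation}

Let $\rho$ be a radial cutoff equal to $1$ for $||\xi|-k|\le2\delta$ and to $0$ for $||\xi|-k|\ge3\delta$. Let $b_\theta$ be the product of $\rho$ with an angular cutoff that equals $1$ on $[\theta-\sigma,\theta+\frac\pi3+\sigma]$ and vanishes outside $(\theta-2\sigma,\theta+\frac\pi3+2\sigma)$. Let $Z(\theta,r)$ be the set of $\xi$ whose argument is within $r$ of $\theta+\frac\pi3\Z$. For a window $\phi$, set
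\[
P=(2\pi)^{-2}|\widehat{\phi\nu}|^2,\qquad
M(\theta,r)=\int_{Z(\theta,r)}\rho^2P,\qquad
Q(\theta)=\sum_{j=0}^5\int\big|\phi-T_{b_{\theta+j\pi/3}}(\phi\nu)\big|^2\dd\nu .
\]

\subsection{The Inequality in One Window}

\begin{lemma}
\label{lem:window}
For each $x$ there are angles $\theta_i$, $i\in\Z$, with $|\theta_i-i^\circ|\le0.1^\circ$ and $\theta_{i+60}=\theta_i+\frac\pi3$, such that for every $i$ and every window $\phi$,
\begin{multline}
\label{eq:window}
\int(2\rho-\rho^2)P+c\big(Q(\theta_i)+M(\theta_i,3\sigma)\big)\\
\le6+12\int\phi^2\nu^\lo+O(t^{-\infty})E(x)+t^C\big(\sqrt{E(x)\ell(x)}+\ell(x)\big).
\end{multline}
\end{lemma}

\begin{proof}
The left-hand side and $|\int\phi^2\nu^\lo|$ are $\preceq1$. So we may assume $\ell(x)\le t^{-2}$. Then $|v|\le1$ on $B(x,R+1)$. Hence the restriction $\nu_x$ of $\nu$ to $B(x,R)$ has at most $C$ points in each unit disc, and $\int_{B_{2k}}|\widehat{\nu_x}|^2\le CR^2$.

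\emph{Choice of the angles.} Let $V(\theta)$ be the union of the six discs of radius $10k\sigma_1$ centered at $ke^{i(\theta+j\pi/3)}$. A given $\xi$ lies in $V(\theta)$ only for a set of angles of measure $O(\sigma_1)$. We can therefore choose the $\theta_i$ so that $\int_{V(\theta_i)}|\widehat{\nu_x}|^2\le C\sigma_1R^2$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:weak}
\int_{V(\theta_i)}|\widehat{\nu_x}|\le C\sigma_1^{3/2}R=C\delta^{1/10}.
\end{equation}

\emph{Consequences of the choice.} Fix $i$. We claim the following.
\begin{itemize}
\item[(a)] If $b$ is supported in $Z(\theta_i,3\sigma_1)\cap\operatorname{supp}\rho$, then $T_b(\phi\nu)$ has size $E(x)^{1/2}$.
\item[(b)] If $\theta$ is within $2\sigma_1$ of $\theta_i+\frac\pi3\Z$, then $|T_{b_\theta}(\phi\nu)|^2-\phi^2$ has size $E(x)^{1/2}$.
\end{itemize}
By \eqref{eq:sizes} we may assume $E(x)\le t^{-C}$ with $C$ large. Let $\zeta$ be a shortest nonzero frequency of $\nu'$. Then $|\widehat{\phi_0^2\nu'}(\zeta)|=1$, and so $|\widehat{\phi_0^2\nu_x}(\zeta)|\ge1/2$. The latter quantity is at most $\int_{B(\zeta,2\delta)}|\widehat{\nu_x}|$. Thus \eqref{eq:weak} forces $\zeta\notin Z(\theta_i,4\sigma_1)$. It follows that $T_b(\phi\nu')=0$ in case (a). In case (b), $T_{b_\theta}(\phi\nu')$ is $\phi$ times a single plane wave of modulus one. Both claims now follow from \eqref{eq:sizes}.

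\emph{One arc.} Let $\theta$ be as in (b), and put $H=T_{b_\theta}(\phi\nu)$ and $U=|H|^2-T_{\chi_0}|H|^2$. Plancherel's theorem gives
\[
\int\phi^2\dd\nu=1+\int\phi^2\nu^\lo,\qquad\int\phi\overline H\dd\nu=\int b_\theta P,\qquad
\int|H|^2\dd\nu=\int b_\theta^2P+\int|H|^2\nu^\lo+\int U\dd\nu .
\]
Therefore
\begin{equation}
\label{eq:bessel}
\int|\phi-H|^2\dd\nu+\int(2b_\theta-b_\theta^2)P=1+2\int\phi^2\nu^\lo+\int(|H|^2-\phi^2)\nu^\lo+\int U\dd\nu .
\end{equation}
By (b), the third term on the right is $\preceq\sqrt{E(x)\ell(x)}$.

The function $U$ involves only pairs $\xi,\xi'\in\operatorname{supp}b_\theta$ with $|\xi-\xi'|\ge k-2\delta$. Such a pair makes an angle of at least $\frac\pi3-C\delta$. So both frequencies lie in $Z(\theta,3\sigma)$, at opposite ends of the arc. Since $e^{i\pi/3}-1=e^{2i\pi/3}$, their difference lies in $V(\theta_i)$. Young's inequality and \eqref{eq:weak} give
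\[
\Big|\int U\dd\nu_x\Big|\le C\delta^{1/10}M(\theta,3\sigma).
\]
For the same reason, $U$ does not change if $b_\theta$ is multiplied by an angular cutoff equal to $1$ on $Z(\theta,3\sigma)$ and supported in $Z(\theta,4\sigma)$. So $U$ has size $E(x)$ by (a). As $\delta R=t^{1/20}$, we get $\int|U|\dd(\nu-\nu_x)=O(t^{-\infty})E(x)$.

\emph{Six arcs.} Sum \eqref{eq:bessel} over the angles $\theta+j\pi/3$. The six arcs cover every direction, and they cover $Z(\theta,\sigma)$ twice. Since $2\rho-\rho^2\ge\rho^2$,
\begin{equation}
\label{eq:six}
Q(\theta)+\int(2\rho-\rho^2)P+M(\theta,\sigma)\le C\delta^{1/10}M(\theta,3\sigma)+\mathcal R,
\end{equation}
where $\mathcal R$ has the form of the right-hand side of \eqref{eq:window}.

\emph{Absorbing the error.} Let $n=\lfloor\sigma_1/\sigma\rfloor$ and $M_l=M(\theta_i+2l\sigma,\sigma)$. Average \eqref{eq:six} over $\theta=\theta_i+2l\sigma$, $|l|\le n$, with weights proportional to $2^{-|l|}$. We have $M(\theta_i+2l\sigma,3\sigma)=M_{l-1}+M_l+M_{l+1}$, and
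\[
\sum_{|l|\le n}2^{-|l|}(M_{l-1}+M_l+M_{l+1})\le5\sum_{|l|\le n}2^{-|l|}M_l+2^{-n}(M_{n+1}+M_{-n-1}).
\]
After multiplication by $C\delta^{1/10}$, the first term is absorbed by the left-hand side of \eqref{eq:six}. The second is $O(t^{-\infty})E(x)$ by (a). Among the remaining terms $Q$ and $M_l$ we keep only $Q(\theta_i)$, $M_{-1}$, $M_0$ and $M_1$. This gives \eqref{eq:window}.
\end{proof}

\subsection{The Remainder Controls the Defect}
With the angles of Lemma~\ref{lem:window}, define
\[
J(x)=\big\|T_\rho\big(\phi_0\,(\Delta+k^2)\nu\big)\big\|_{L^2}^2,\qquad
\eta^2=\ell(x)+J(x)+\sum_{\phi}\sum_{i=1}^{60}\big(Q(\theta_i)+M(\theta_i,3\sigma)\big).
\]

\begin{lemma}
\label{lem:rigid}
If $y\in Y$ and $|y-x|\le1$, then $D(y)\preceq\eta^2$.
\end{lemma}

\begin{proof}
We may assume $\eta\le t^{-C}$ with $C$ large. Write $F\approx F'$ if $\|F-F'\|_{L^2(\R^2)}\preceq\eta$, and $F\approx_YF'$ if $\|F-F'\|_{L^2(\nu)}\preceq\eta$. The functions compared below have size $1$ and spectrum in a fixed ball. By Bernstein's inequality and \eqref{eq:crude}, the relation $\approx$ implies $\approx_Y$. It also implies uniform closeness of all derivatives up to a fixed order.

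Conversely, suppose that the spectrum of $F$ has diameter at most $0.9k$. Then
\[
\|F\|_{L^2}^2=\|F\|_{L^2(\nu)}^2-\int|F|^2\nu^\lo\le\|F\|_{L^2(\nu)}^2+t^C\eta\|F\|_{L^2}.
\]
So $F\approx_Y0$ implies $F\approx0$. We call this step \emph{sampling}.

\emph{Small arcs.} Let $\tilde b_i$ be the product of $\rho$ with an angular cutoff equal to $1$ on $[\theta_i+2\sigma,\theta_{i+1}-2\sigma]$ and supported in $[\theta_i+\sigma,\theta_{i+1}-\sigma]$. Set $H_i[\phi]=T_{\tilde b_i}(\phi\nu)$. The difference $b_{\theta_i}-\sum_{j=i}^{i+59}\tilde b_j$ is bounded by $\rho$ and supported in $\bigcup_jZ(\theta_j,2\sigma)$. By the definition of $\eta$,
\begin{equation}
\label{eq:relations}
\sum_{j=i}^{i+59}H_j[\phi]\approx_Y\phi,\qquad\text{and hence}\qquad H_{i+60}[\phi]\approx_YH_i[\phi].
\end{equation}

\emph{Different orientations exclude each other.} Let $1\le|i-j|\le30$, and let $\phi,\phi'$ be windows. By \eqref{eq:relations},
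\[
F:=H_i[\phi]\,\overline{H_j[\phi']}\ \approx_Y\ F':=H_{i+60}[\phi]\,\overline{H_{j+60}[\phi']}.
\]
The spectrum of $F$ consists of differences of points of $\operatorname{supp}\rho$ whose angular separation is between $2\sigma$ and $32^\circ$. Since $\delta/\sigma\to0$, each such difference is almost perpendicular to the bisector of the pair. So the spectrum avoids the origin and lies in a sector of radius $0.6k$ and opening $4^\circ$. The spectrum of $F'$ lies in this sector rotated by $60^\circ$. Sampling gives $F\approx F'$. The two spectra are disjoint, so $F\approx0$. Using \eqref{eq:relations} again,
\[
H_i[\phi]H_j[\phi']\approx_Y0\qquad\text{whenever }i\not\equiv j\pmod{60}.
\]

\emph{Identities off the point set.} Multiplying the first relation of \eqref{eq:relations} by a single term now gives
\[
\phi'H_i[\phi]\approx_YH_i[\phi]H_i[\phi']\approx_Y\phi H_i[\phi'].
\]
Write $H_i=H_i[\phi_0]$. In particular $H_i(H_i-\phi_0)\approx_Y0$. The following three relations therefore hold on $Y$:
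\begin{equation}
\label{eq:identities}
\phi_0H_i[\phi]\approx\phi H_i,\qquad H_i(|H_i|^2-\phi_0^2)\approx0,\qquad H_iH_{i+120}\approx\phi_0H_{i+60}.
\end{equation}
In each of them the spectrum has diameter less than $k/2$, so by sampling they hold as written.

On the disc $\mathcal B=B(x,1/\delta)$ we have $\phi_0\ge c\delta$. Put $h_i=H_i/\phi_0$ there. From now on $O(\eta)$ includes a factor $t^C$ and, for functions, refers to the $C^3(\mathcal B)$ norm. By \eqref{eq:identities}, $h_i(|h_i|^2-1)=O(\eta)$. Since $\mathcal B$ is connected, either $h_i=O(\eta)$ or $|h_i|=1+O(\eta)$ throughout $\mathcal B$. Evaluating \eqref{eq:relations} at $y$ shows that the second alternative holds for some $i$. It then also holds for $i+60$ and $i+120$, and all three functions equal $1+O(\eta)$ at the points of $Y\cap\mathcal B$.

\emph{The three functions are plane waves.} Apply $T_{\tilde b_i}$ to the identity
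\[
\phi_0(\Delta+k^2)\nu=(\Delta+k^2)(\phi_0\nu)-2\operatorname{div}(\nabla\phi_0\,\nu)+(\Delta\phi_0)\nu .
\]
The left-hand side becomes $O(\eta)$, because $J(x)\le\eta^2$. On the right we substitute $H_i[\phi]=\phi h_i+O(\eta)$ from \eqref{eq:identities}. This gives $(\Delta+k^2)h_i=O(\eta)$ in $C^1(\mathcal B)$.

Write $h_i=|h_i|e^{\mathrm i\vartheta}$. Taking real and imaginary parts, $|\nabla\vartheta|^2=k^2+O(\eta)$ and $\Delta\vartheta=O(\eta)$ in $C^1(\mathcal B)$. Up to $O(\eta)$, the symmetric $2\times2$ matrix $\nabla^2\vartheta$ thus annihilates $\nabla\vartheta$ and has zero trace. Hence $\nabla^2\vartheta=O(\eta)$ uniformly. The same applies to $i+60$ and $i+120$. Uniformly on $\mathcal B$, we obtain
\[
h_{i+60j}(x')=e^{\mathrm i\xi_j\cdot(x'-y)}+O(\eta),\qquad|\xi_j|=k+O(\eta)\qquad(j=0,1,2).
\]
The last relation in \eqref{eq:identities} gives $\xi_0+\xi_2=\xi_1+O(\eta)$. So, up to $O(\eta)$, the vectors $\xi_0,\xi_2$ form a basis of the reciprocal lattice of a rotated copy $\Lambda'$ of $\Lambda$. Every point of $Y\cap\mathcal B$ is therefore within $O(\eta)$ of $y+\Lambda'$.

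\emph{Each site is occupied once.} The reciprocal lattice has covering radius $k/\sqrt3$. A smooth partition of unity by its translates gives a Schwartz function $K_0$ with spectrum in $B_{0.9k}$, with $\int K_0=K_0(0)=1$, and with $K_0=0$ on $\Lambda'\setminus\{0\}$. Let $x'\in y+\Lambda'$ satisfy $|x'-x|\le1/(2\delta)$. Then $K_0*\nu(x')=1+K_0*\nu^\lo(x')=1+o(1)$. By \eqref{eq:crude}, the same quantity is also the number of points of $Y$ within $O(\eta)$ of $x'$, up to $o(1)$. That number is thus one, and $D(y)\preceq\eta^2$.
\end{proof}

\subsection{Averaging over the Windows}
Let $\chi$ be the average over the four windows of $(2\pi)^{-2}(2\rho-\rho^2)*|\widehat\phi|^2$. It takes values in $[0,1]$, equals $1$ for $||\xi|-k|\le\delta$, and vanishes for $||\xi|-k|\ge4\delta$. Parseval's identity in the variable $x$ gives
\[
\Big\langle\frac14\sum_\phi\int(2\rho-\rho^2)P\Big\rangle=\sum_\xi\chi|c_\xi|^2,\qquad
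\av J\le4\sum_\xi\chi s^2|c_\xi|^2,\qquad
\Big\langle\int\phi^2\nu^\lo\Big\rangle=0 .
\]
By Lemma~\ref{lem:rigid} and \eqref{eq:crude}, $\sum_{|y-x|\le1}D(y)\preceq\eta^2$. The mean of this sum over $x$ is $\pi D$. We average \eqref{eq:window} over $i$, over the windows and then over $x$, and we use \eqref{eq:means}. This gives
\[
\sum_\xi\chi\,(1-s^2)|c_\xi|^2+t^{-C}D\le6+O(t^{-\infty})\Db+t^C\big(\sqrt{\Db\,\ell}+\ell\big).
\]
Recall that $\Db=D+t\ell$. By the arithmetic-geometric mean inequality, the error terms are at most half of the term $t^{-C}D$, plus a power of $t$ times $\ell$. Finally $1-s^2\ge0$ on the support of $\chi$, so we may restrict the sum to $||\xi|-k|<\delta$. This proves Lemma~\ref{lem:kissing}.\qed

\end{document}
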